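\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\conv}{\mathrm{Conv}}
\newcommand{\mvol}{\mathrm{MVol}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\diag}{\mathrm{diag}}

\title[The number of binomial start systems]{The number of binomial start systems for dense polynomial programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A polyhedral homotopy solves one binomial start system for each mixed cell of a lifting. Lindberg, Monin and Rose showed that one cell suffices for the Lagrange system of a linear objective on a general hypersurface. We study the least number of cells, over all generic liftings, for dense programs with $n$ variables and $m\le n$ constraints of degree at least two. Let $\mu=m$ for a nonlinear objective and $\mu=m-1$ for a linear one. We prove that one cell suffices if and only if $\mu\le1$ or $m\ge n-1$. For fixed $m$ the least number is $\Theta(n^{\lfloor\mu/2\rfloor})$, uniformly in the degrees, and in general it is at least exponential in $\min(\mu,n-m)$. For a nonlinear objective with two or three constraints it equals $\lfloor n/2\rfloor$ and $\lfloor (n-1)/2\rfloor$, respectively. The upper bounds come from an explicit lifting whose cells are indexed by lattice paths. The lower bounds come from writing an elementary symmetric polynomial as a short sum of determinants.
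\end{abstract}

\maketitle

\section{Introduction}

A polynomial program is an optimization problem
\begin{equation}\label{eq:opt}
\min_{x\in\R^n} f_0(x)\quad\text{subject to}\quad f_1(x)=\dots=f_m(x)=0, \tag{Opt}
\end{equation}
in which $f_0,\dots,f_m$ are polynomials. Its smooth critical points are found by solving the \emph{Lagrange system} $\{\ell_1,\dots,\ell_n,f_1,\dots,f_m\}$, where
\[
\ell_i=\frac{\partial}{\partial x_i}\Big(f_0-\sum_{j=1}^m\lambda_jf_j\Big).
\]
Throughout, $1\le m\le n$ and the program is \emph{dense}: $f_j$ contains every monomial of degree at most $d_j$, with generic coefficients. We assume $d_0\ge1$ and $d_1,\dots,d_m\ge2$.

Nie and Ranestad \cite{NR} proved that the number of complex critical points, called the \emph{algebraic degree}, is
\begin{equation}\label{eq:degree}
d_1\cdots d_m\,h_{n-m}(d_0-1,\dots,d_m-1),
\end{equation}
where $h_k$ is the complete homogeneous symmetric polynomial of degree $k$. This is also the mixed volume of the Lagrange system \cite{LMR2}. The polyhedral homotopy of Huber and Sturmfels \cite{HS} therefore tracks one path per critical point. The paths are grouped by the \emph{mixed cells} of a lifting. Each cell has to be found, and each has its own binomial start system and its own homotopy.

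Lindberg, Monin and Rose \cite{LMR} avoided the search for cells when $m=1$ and $d_0=1$, by giving a lifting with a single mixed cell. They did the same for hypersurfaces whose Newton polytope is an axis simplex, and proposed their construction as a first step towards explicit homotopies for other families. We ask how far the one-cell phenomenon extends, and how many cells are needed beyond that point.

Let $\kappa$ be the least number of mixed cells of a generic lifting of the Lagrange system of \eqref{eq:opt}. Put
\[
k=n-m,\qquad \mu=\begin{cases}m&\text{if }d_0\ge2,\\ m-1&\text{if }d_0=1,\end{cases}
\]
and
\[
K=\lfloor k/2\rfloor,\qquad M=\lfloor\mu/2\rfloor,\qquad r=\min(K,M),\qquad U=\binom{K+M}{M}.
\]
Our main result is that, for all degrees as above,
\begin{equation}\label{eq:main}
\max\Big\{8^{-r}\,U,\ \tfrac16\big(\tfrac98\big)^r\Big\}\ \le\ \kappa\ \le\ U .
\end{equation}
Moreover $\kappa=1$ exactly when $r=0$, and $\kappa=U$ when $r=1$ and $d_0\ge2$. Thus for a linear objective the one-cell result of \cite{LMR} extends to two constraints, and fails for $3\le m\le n-2$. For each fixed $m$, \eqref{eq:main} determines $\kappa$ up to a constant factor. For comparison, $U^2\le\binom{k+\mu}{\mu}$, and the latter binomial coefficient is the combinatorial factor in \eqref{eq:degree} when all nonlinear $f_j$ have the same degree.

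Earlier work on mixed cells has mostly concerned computing them \cite{VGC,Mal} or bounding their number from above \cite{Bih}. Breiding, Brysiewicz and Friedman \cite{BBF} list the cells of a family of stretched cubes explicitly. Tropical start systems beyond the polyhedral ones are developed in \cite{LY,HHR}. Bihan and Soprunov \cite{BS} characterize when shrinking polytopes preserves their mixed volume; the case $\kappa=1$ asks for shrinking all of them to segments. We know of no earlier lower bound for $\kappa$.

Our lower bound adapts the inertia argument behind the Graham--Pollak theorem \cite{GP}. Alon \cite{Alon} extended that theorem to hypergraphs, and Cioab\u a, K\"undgen and Verstra\"ete \cite{CKV} sharpened his bound using the Kneser matrix. We use the same matrix, through the partial derivative method of Nisan and Wigderson \cite{NW}. The main new step is to show that every generic lifting gives an identity to which these methods apply.

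Section~\ref{sec:poly} recalls polyhedral homotopies and proves an invariance lemma for mixed cells. Section~\ref{sec:paths} constructs the start systems. Sections~\ref{sec:nonlinear} and~\ref{sec:linear} prove the lower bounds for nonlinear and linear objectives.

\section{Polyhedral homotopies and mixed cells}\label{sec:poly}

Let $A_1,\dots,A_D\subset\Z^D$ be the supports of a square system. We identify monomials with their exponents. A \emph{lifting} $\omega$ is a tuple of weight functions $\omega_i:A_i\to\R$. For $w\in\R^D$, let $A_i^w$ be the set of $\alpha\in A_i$ minimizing $\langle w,\alpha\rangle+\omega_i(\alpha)$. The lifting is \emph{generic} if, for every $w$, the sets $A_i^w$ are affinely independent and their direction spaces are linearly independent.

A tuple of pairs $C=(\{\alpha_i,\beta_i\})_{i\le D}$ is \emph{exposed} by $\omega$ if some $w$ has $A_i^w=\{\alpha_i,\beta_i\}$ for all $i$. Its \emph{volume} is $|\det(\beta_i-\alpha_i)_{i\le D}|$. If the volume is nonzero, it is the number of torus solutions of the binomial system $x^{\alpha_i}=x^{\beta_i}$, $i\le D$. The tuples exposed by a generic lifting are its \emph{mixed cells}. We order the pairs of a mixed cell so that its determinant is positive.

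We write $\mvol(P_1,\dots,P_D)$ for the coefficient of $\rho_1\cdots\rho_D$ in the polynomial $\vol(\sum\rho_iP_i)$.

\begin{theorem}[\cite{HS}]\label{thm:HS}
Generic liftings are dense. For a generic lifting, the polytopes $\sum_i\conv(A_i^w)$ form a subdivision of $\sum_i\conv(A_i)$, and the volumes of the mixed cells add up to the mixed volume of the $\conv(A_i)$.
\end{theorem}

\begin{lemma}\label{lem:persist}
Suppose a lifting $\omega$ exposes distinct tuples $C_1,\dots,C_c$ whose volumes add up to at least the mixed volume. Then the mixed cells of every generic lifting close to $\omega$ are exactly the $C_\nu$ of nonzero volume.
\end{lemma}

\begin{proof}
If $C_\nu$ has nonzero volume, its vector $w$ solves a nonsingular linear system and satisfies finitely many strict inequalities. So $C_\nu$ stays exposed under small perturbations. By Theorem~\ref{thm:HS} there is no volume left for other cells.
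\end{proof}

In particular, $\kappa=1$ if and only if some binomial system, with monomials taken from the respective Lagrange equations, has volume \eqref{eq:degree}. Also, deleting monomials without changing the mixed volume, as is done in \cite{LMR}, cannot give fewer than $\kappa$ cells, because the deleted monomials can be restored with large weights.

We now describe our supports. Take variables $x_0,\dots,x_n$ and $y_0,\dots,y_\mu$, with exponents $(p,q)$, and write $|p|$ for the sum of the coordinates of $p$. For $a\in\R_{\ge0}^{\mu+1}$ and $b,s\ge0$, put
\[
Q_a(b,s)=\{(p,q)\ge0\ :\ |q|=s,\ |p|=b+\langle a,q\rangle\}.
\]
Volumes and determinants are taken in $\R^{D}$, $D=n+\mu$, after dropping the coordinates $p_0$ and $q_0$. For fixed $a$, a linear functional in $(p,q)$ agrees on each $Q_a(b,s)$, up to an additive constant, with one and the same functional on $\R^D$. It may therefore serve as $w$.

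Splitting first $q$ and then $p$ proportionally shows that
$Q_a(b,s)+Q_a(b',s')=Q_a(b+b',s+s')$. Integrating over $q$ gives
\begin{equation}\label{eq:vol}
\vol\, Q_a(b,s)=\sum_{i=0}^n\frac{h_i(a)\,b^{n-i}s^{\mu+i}}{(n-i)!\,(\mu+i)!}.
\end{equation}
If $b,s>0$, the boundary of $Q_a(b,s)$ consists of the points at which some coordinate of $(p,q)$ vanishes.

Let $N=k+\mu$, so that $D=N+m$. For a vector $a$ of positive integers, let $\cS(a)$ be the following tuple of supports:
\[
A_i=Q_a(0,1)\cap\Z^{D+2}\quad(i\le N),\qquad A_{N+j}=Q_a(d_j,0)\cap\Z^{D+2}\quad(j\le m).
\]
For $i\le N$, the set $A_i$ consists of the monomials $x^py_j$ with $|p|=a_j$. By \eqref{eq:vol}, the mixed volume of $\cS(a)$ is $d_1\cdots d_m\,h_k(a)$.

If $d_0\ge2$, the Lagrange system has supports $\cS(a)$ with $a_j=d_j-1$, on setting $x_0=y_0=1$ and $y_j=\lambda_j$.

If $d_0=1$, the only monomial of $\ell_i$ not involving $\lambda$ is the constant monomial $o$. Deleting $\ell_n$, and deleting $o$ from $\ell_1,\dots,\ell_{n-1}$, leaves a system that is homogeneous in $\lambda$. Its supports are $\cS(a)$ with $y=\lambda$ and $a=(d_1-1,\dots,d_m-1)$. We call it the \emph{base system}. It has the same mixed volume \eqref{eq:degree} as the Lagrange system. Let $\zeta_0\in\R^{n+m}$ be the functional sending a monomial to minus its degree in $\lambda$. The functionals $w$ for the base system are those for the Lagrange system modulo $\R\zeta_0$.

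The next lemma says that the mixed cells of $\cS(a)$ also compute other mixed volumes, if they are counted with signs.

\begin{lemma}\label{lem:inv}
Let $N\ge1$ and fix a generic lifting of $\cS(a)$. Let $a'\ge0$, and let $\varphi_i:A_i\to Q_{a'}(b_i,s_i)$ be maps, where $\sum b_i>0$ and $\sum s_i>0$. Suppose that every coordinate that vanishes at $\alpha\in A_i$ also vanishes at $\varphi_i(\alpha)$. Then
\[
\sum_{C}\det\big(\varphi_i(\beta_i)-\varphi_i(\alpha_i)\big)_{i\le D}=\mvol\big(Q_{a'}(b_1,s_1),\dots,Q_{a'}(b_D,s_D)\big),
\]
where $C=(\{\alpha_i,\beta_i\})_i$ runs over the mixed cells.
\end{lemma}

\begin{proof}
Fix $\rho_1,\dots,\rho_D>0$ and put $b=\sum\rho_ib_i$ and $s=\sum\rho_is_i$. Let
\[
P=\sum\conv(A_i)=Q_a\Big(\sum d_j,N\Big),\qquad P'=Q_{a'}(b,s).
\]
A point of a cell $\sum\conv(A_i^w)$ is uniquely a sum $z=\sum z_i$ with $z_i\in\conv(A_i^w)$. Extend $\varphi_i$ affinely to the simplex $\conv(A_i^w)$ and put $\Phi(z)=\sum\rho_i\varphi_i(z_i)$. These formulas agree on common faces, so they define a continuous piecewise affine map $\Phi:P\to P'$. All coordinates are nonnegative, so a coordinate that vanishes at $z$ vanishes at each $z_i$, and hence at $\Phi(z)$.

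Compare $\Phi$ with the homeomorphism $H:P\to P'$ given by
\[
H(p,q)=\Big(\chi(q)\,p,\ \frac sN q\Big),\qquad \chi(q)=\frac{b+\frac sN\langle a',q\rangle}{\sum d_j+\langle a,q\rangle}>0 .
\]
Its Jacobian matrix is triangular with positive diagonal, and it also preserves vanishing coordinates. The straight line homotopy from $\Phi$ to $H$ therefore maps $\partial P$ into $\partial P'$ at all times. Hence $\Phi$ has degree one, and
\[
\int_P\det(d\Phi)=\vol(P').
\]
A full-dimensional cell whose summands have dimensions $k_1,\dots,k_D$ contributes a constant multiple of $\rho_1^{k_1}\cdots\rho_D^{k_D}$ to the integral. A mixed cell contributes $\rho_1\cdots\rho_D\det(\varphi_i(\beta_i)-\varphi_i(\alpha_i))_i$. Now compare the coefficients of $\rho_1\cdots\rho_D$.
\end{proof}

\section{Start systems from lattice paths}\label{sec:paths}

We construct a lifting of $\cS(a)$ by grouping the variables in pairs and applying the staircase triangulation of a product of simplices \cite[Section 6.2]{DRS} to the pairs.

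Name the variables $x_0,\dots,x_k$ as $u_j^+,u_j^-$ for $0\le j\le K$, with $u_K^+=u_K^-$ if $k$ is even. Name $y_0,\dots,y_\mu$ as $v_l^+,v_l^-$ for $0\le l\le M$, with $v_0^+=v_0^-$ if $\mu$ is even. For $v=y_i$ put $a(v)=a_i$, and write $[u|v]=u^{a(v)}v$. To a node $(j,l)$ of the grid $\{0,\dots,K\}\times\{0,\dots,M\}$ and a sign $\sigma$ we attach two monomials:
\[
O_{jl}^\sigma=[u_j^\tau\,|\,v_l^\tau],\qquad I_{jl}^\sigma=[u_j^\tau\,|\,v_l^{-\tau}],\qquad\text{where }\tau=(-1)^l\sigma .
\]
From the supports $A_1,\dots,A_N$ we select monomials as follows.
\begin{enumerate}
\item For each $1\le s\le K+M$ and each sign $\sigma$, one equation receives all $O^\sigma_{jl}$ with $j+l=s-1$ and all $I^\sigma_{jl}$ with $j+l=s$.
\item If $\mu$ is odd, one equation receives $I_{00}^+$ and $I_{00}^-$.
\item If $k$ is odd, one equation receives $O_{KM}^+$ and $O_{KM}^-$.
\end{enumerate}
This uses exactly $k+\mu=N$ equations. A selected monomial $[u|v]$ at the node $(j,l)$ gets weight $-a(v)\,jl$. In $A_{N+j}$ we select $x_0^{d_j}$ and $x_{k+j}^{d_j}$, with weight $0$. All other monomials get a sufficiently large weight. Call this lifting $\omega$.

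Let $\pi$ be one of the $U$ monotone lattice paths from $(0,0)$ to $(K,M)$. Let $C_\pi$ consist of the selected monomials at the nodes of $\pi$, together with the selected monomials of the constraints. A path meets each antidiagonal once, so $C_\pi$ is a tuple of pairs. Different paths give different tuples.

\begin{theorem}\label{thm:paths}
The mixed cells of every generic lifting of $\cS(a)$ close to $\omega$ are the tuples $C_\pi$ of nonzero volume.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:persist}.

First, $\omega$ exposes each $C_\pi$. Put $X_0=0$, and let $X_{j+1}-X_j$ be the height at which $\pi$ passes from column $j$ to column $j+1$. These heights are nondecreasing. So for fixed $l$, the function $j\mapsto X_j-jl$ is minimized exactly at the nodes of $\pi$ in row $l$. Call the minimum $-Y_l$. Then
\[
X_j+Y_l-jl\ge0,\quad\text{with equality exactly when }(j,l)\in\pi .
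\]
Let $w$ take the value $X_j$ on $u_j^\pm$, the value $a(v)Y_l$ on $v=v_l^\pm$, and the same value on $x_{k+1},\dots,x_n$ as on $x_0$. A selected monomial $[u|v]$ at $(j,l)$ then has lifted value $a(v)(X_j+Y_l-jl)$. Hence $w$ exposes $C_\pi$.

Next we add the volumes when $a=(1,\dots,1)$, by counting the torus solutions of the binomial system of $C_\pi$. The constraints contribute a factor $d_1\cdots d_m$. The other equations are bilinear, so we may normalize $u_0^-=v_0^-=1$. At a node $(j,l)$ of $\pi$ put $\xi=u_j^+/u_j^-$ and $\eta=v_l^+/v_l^-$. At the origin, $(\xi,\eta)=(z,z^\delta)$ for a free parameter $z$, where $\delta\in\{0,1\}$ is the parity of $\mu$. This follows from (2) if $\mu$ is odd, and from $v_0^+=v_0^-$ otherwise.

A horizontal or a vertical step from $(j,l)$ imposes, respectively,
\[
u_j^\tau v_l^\tau=u_{j+1}^\tau v_l^{-\tau}\quad(\tau=\pm)\qquad\text{or}\qquad u_j^\tau v_l^\tau=u_j^{-\tau}v_{l+1}^\tau\quad(\tau=\pm).
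\]
These equations determine the new pair of variables. They replace $(\xi,\eta)$ by $(\xi\eta^2,\eta)$ or by $(\xi,\xi^2\eta)$. Thus $(\xi,\eta)=(z^e,z^f)$ at every node, with integers $e\ge1$ and $f\ge0$. At $(K,M)$ one condition remains: $\xi\eta=1$ by (3) if $k$ is odd, and $\xi=1$ if $k$ is even. It has $e+f$ or $e$ solutions $z$, respectively.

Put $\nu=2j+2l+\delta$. Summing over all paths from the origin to $(j,l)$, we claim that
\[
\sum e=\binom{\nu}{2j},\qquad \sum f=\binom{\nu}{2j+1}.
\]
This holds at the origin. The inductive step is the identity
$\binom{\nu}{i}=\binom{\nu-2}{i-2}+2\binom{\nu-2}{i-1}+\binom{\nu-2}{i}$
for $i=2j$ and $i=2j+1$; the terms belonging to a predecessor outside the grid are zero. At $(K,M)$ we have $\nu=2K+\mu$, and for either parity of $k$ the total is $\binom{k+\mu}{k}=h_k(1,\dots,1)$. So the volumes add up to the mixed volume. The theorem follows for $a=(1,\dots,1)$, and in this case every $C_\pi$ is a mixed cell.

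Finally, let $a$ be arbitrary. We may assume $N\ge1$, since otherwise $a$ plays no role. Apply Lemma~\ref{lem:inv} to the generic lifting of $\cS(1,\dots,1)$ just found. Take $a'=a$, let $\varphi_i(uv)=[u|v]$ for $i\le N$, and let $\varphi_i$ be the identity for $i>N$. The lemma shows that the volumes of the tuples $C_\pi$ for $\cS(a)$, taken with suitable signs, add up to the mixed volume of $\cS(a)$. Their unsigned sum is at least as large.
\end{proof}

\begin{corollary}\label{cor:upper}
For every $d_0\ge1$ we have $\kappa\le U$.
\end{corollary}

\begin{proof}
For $d_0\ge2$ this is Theorem~\ref{thm:paths}. For $d_0=1$, lift the base system as in that theorem, and choose a vector $w$ exposing each mixed cell. Give the monomials of $\ell_n$ generic weights, so that for each of these $w$ a unique nonconstant monomial $\gamma$ of $\ell_n$ is minimal. Adding a multiple of $\zeta_0$ to $w$ makes $\gamma$ tie with $o$, and does not affect the base system. Give $o$ a large weight in $\ell_1,\dots,\ell_{n-1}$.

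Each cell of the base system now extends by the pair $\{o,\gamma\}$ to an exposed tuple of the Lagrange system. Its volume is unchanged, since $\gamma-o$ has degree one in $\lambda$ and the other difference vectors have degree zero. The two mixed volumes agree, so Lemma~\ref{lem:persist} applies.
\end{proof}

\begin{example}
Minimize a quadric subject to two quadrics in four variables. There are $24$ critical points, and $K=M=1$. Take $u_0^-=x_0$, $u_0^+=x_1$, $u_1^\pm=x_2$, $v_1^+=\lambda_1$ and $v_1^-=\lambda_2$. Both start systems contain $x_3^2=x_4^2=1$. Their other equations are
\[
\begin{array}{lllll}
\text{through }(1,0):& x_1=x_2,& 1=x_2,& x_2=x_2\lambda_1,& x_2=x_2\lambda_2;\\[2pt]
\text{through }(0,1):& x_1=\lambda_1,& 1=x_1\lambda_2,& \lambda_2=x_2\lambda_1,& x_1\lambda_1=x_2\lambda_2.
\end{array}
\]
They reduce to $x_1=1$ and $x_1^5=1$, and have $4$ and $20$ solutions. The next section shows that one binomial system cannot replace these two.
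\end{example}

\section{Nonlinear objective}\label{sec:nonlinear}

Let $\Delta_n=\conv\{0,e_1,\dots,e_n\}$, and let $E_\mu(t)$ be the elementary symmetric polynomial of degree $\mu$ in $t=(t_1,\dots,t_N)$. A \emph{cell determinant} is a polynomial
\[
\pm\det\left(\ X\ \middle|\ \begin{matrix}\diag(t)\,B\\ 0\end{matrix}\ \right).
\]
Here $X$ is a $D\times n$ matrix whose rows are differences of two points of $\Delta_n$, and $B$ is an $N\times\mu$ matrix whose rows are differences of two vertices of $\Delta_\mu$. Define maps on the supports of $\cS(a)$ by
\begin{equation}\label{eq:phi}
\varphi_i(p,e_j)=(p/a_j,\ t_ie_j)\quad(i\le N),\qquad \varphi_{N+j}(p,0)=(p/d_j,\ 0).
\end{equation}

\begin{lemma}\label{lem:identity}
Let $\mu\ge1$. For every generic lifting of $\cS(a)$,
\[
E_\mu(t)=\sum_C\det\big(\varphi_i(\beta_i)-\varphi_i(\alpha_i)\big)_{i\le D},
\]
where the sum is over the mixed cells. Each summand is a cell determinant.
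\end{lemma}

\begin{proof}
For $t>0$, apply Lemma~\ref{lem:inv} with $a'=0$, with all $b_i=1$, and with $s_i=t_i$ for $i\le N$ and $s_i=0$ for $i>N$. By \eqref{eq:vol}, the mixed volume is the coefficient of $\rho_1\cdots\rho_D$ in
\[
\frac{(\rho_1+\dots+\rho_D)^n\,(t_1\rho_1+\dots+t_N\rho_N)^\mu}{n!\,\mu!},
\]
which is $E_\mu(t)$. Both sides are polynomials in $t$, so the identity holds for all $t$.
\end{proof}

The degrees $d_j$ no longer appear. We give two lower bounds for the length of such an identity.

\begin{lemma}\label{lem:inertia}
Suppose $r\ge1$ and $E_\mu$ is a sum of $c$ cell determinants. With $g=\max(k,\mu)$,
\[
c\ \ge\ 2\binom{g+2r-1}{r}\Big/\binom{2r}{r}^2\ \ge\ 4\cdot8^{-r}U .
\]
Moreover $c\ge2$, and $c\ge U$ if $r=1$.
\end{lemma}

\begin{proof}
A nonzero cell determinant has $\operatorname{rank}X=n$. Constant row operations then turn it into $\det(Z^T\diag(t)B)$ for a real $N\times\mu$ matrix $Z$. By the Cauchy--Binet formula, there are real $N\times\mu$ matrices $Z_\nu,B_\nu$ with
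\begin{equation}\label{eq:CB}
\sum_{\nu=1}^c\det(Z_\nu)_I\,\det(B_\nu)_I=1\qquad\text{for every set $I$ of $\mu$ rows}.
\end{equation}
The existence of such matrices for $(k,\mu)$ implies it for $(k-1,\mu)$, by deleting a row. It also implies it for $(\mu,k)$. Indeed, for every $N\times\mu$ matrix $Z$ there is an $N\times k$ matrix $Z^\perp$ with $\det Z^\perp_{I^c}=\pm\det Z_I$, the sign depending only on $I$, and these signs cancel in \eqref{eq:CB}. We may therefore pass to the pair $(g,2r)$. So the polynomial $E_{2r}$ in $N'=g+2r$ variables is a sum of $c$ determinants $\det L_\nu$, where each $L_\nu$ is a $2r\times2r$ matrix of real linear forms.

Let $V$ be the real span of the operators $\partial_S=\prod_{i\in S}\partial/\partial t_i$ with $|S|=r$. A form $F$ of degree $2r$ defines a quadratic form $\partial\mapsto\partial^2F$ on $V$. For $F=E_{2r}$, its matrix has entry $1$ at $(S,S')$ if $S\cap S'=\emptyset$, and $0$ otherwise. This Kneser matrix has eigenvalues $(-1)^j\binom{N'-r-j}{r-j}$ with multiplicities $\binom{N'}{j}-\binom{N'}{j-1}$, for $0\le j\le r$ \cite[Section 9.4]{GR}. The eigenspaces with $j\equiv r \pmod 2$ span a subspace $V_0$ on which the form is definite, and
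\[
\dim V_0=\sum_{j=0}^r(-1)^{r-j}\binom{N'}{j}=\binom{N'-1}{r}.
\]

Now let $F=\det L$. For operators $\partial,\partial'$ of order $r$,
\[
\partial\partial'F=\sum_{|R|=|T|=r}\pm\,(\partial\det L_{R,T})\,(\partial'\det L_{R^c,T^c}).
\]
To see this for products of directional derivatives, note that each of the $2r$ derivatives must act on a different row. Group the terms by the set $R$ of rows on which $\partial$ acts, and use Laplace expansion along $R$. The general case follows by bilinearity.

Consequently $\partial^2F=0$ whenever $\partial\det L_{R,T}=0$ for all $R,T$ with $1\in R$. These are $\frac12\binom{2r}{r}^2$ linear conditions on $\partial$. Imposing them for $L_1,\dots,L_c$ forces $\partial^2E_{2r}=0$, so no nonzero element of $V_0$ satisfies them all. Hence $\frac c2\binom{2r}{r}^2\ge\binom{N'-1}{r}$, which is the first inequality.

The second follows from $\binom{2r}{r}\le 4^r/2$ and
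\[
2^rU=2^r\binom{\lfloor g/2\rfloor+r}{r}\le\prod_{i=1}^r\frac{g+2i}{i}\le2\prod_{i=1}^r\frac{g+r-1+i}{i}=2\binom{g+2r-1}{r}.
\]
For $r=1$ the first inequality reads $c\ge(g+1)/2$, so $c\ge\lfloor g/2\rfloor+1=U$. For any $r\ge1$ we can pass from $(k,\mu)$ to $(2,2)$ in \eqref{eq:CB}, which gives $c\ge2$.
\end{proof}

When $k$ and $\mu$ are comparable, this bound is weak, and we use the sizes of the coefficients instead.

\begin{lemma}\label{lem:trees}
Suppose $r\ge1$ and $E_\mu$ is a sum of $c$ cell determinants. Then $c\ge\frac13(9/8)^r$.
\end{lemma}

\begin{proof}
Since $k\ge2r$, there are disjoint sets $T,W\subset\{1,\dots,N\}$ with $|T|=\mu-r$ and $|W|=3r$. For a polynomial $F$, let $\Lambda(F)$ be the sum of the coefficients of the monomials $\prod_{i\in J}t_i$, where $|J|=\mu$ and $T\subset J\subset T\cup W$. Then
\[
\Lambda(E_\mu)=\binom{3r}{r}\ge\frac{(27/4)^r}{3r+1},
\]
because $\binom{3r}{r}(\frac13)^r(\frac23)^{2r}$ is the largest term in the expansion of $(\frac13+\frac23)^{3r}$.

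In a cell determinant $F$, the coefficient belonging to $J$ is $\pm\det X_{J^c}\det B_J$. By multilinearity, $\det X_{J^c}$ is a convex combination of minors of incidence matrices of directed graphs. These matrices are totally unimodular, so $|\det X_{J^c}|\le1$. The rows of $B$ are the edges of a multigraph on $\mu+1$ vertices, and $|\det B_J|$ is $1$ if $J$ is a spanning tree and $0$ otherwise.

If $T$ contains a cycle or a loop, then $\Lambda(F)=0$. Otherwise contract $T$ and keep only the edges in $W$. Then $|\Lambda(F)|$ is at most the number of spanning trees of a multigraph with $r+1$ vertices and $3r$ edges. Its Laplacian has trace at most $6r$. As in \cite{Gri}, the matrix-tree theorem and the inequality of arithmetic and geometric means give $|\Lambda(F)|\le6^r/(r+1)$. Thus $c\ge\frac{r+1}{3r+1}(9/8)^r$.
\end{proof}

Combining these three lemmas with Corollary~\ref{cor:upper} gives the main result of this section. The case $r=0$ needs only the corollary, since then $U=1$.

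\begin{theorem}\label{thm:nonlinear}
Let $d_0,\dots,d_m\ge2$. Then \eqref{eq:main} holds, $\kappa=U$ if $r\le1$, and $\kappa\ge2$ if $r\ge1$. In particular, $\kappa=\lfloor n/2\rfloor$ for $m=2$ and $\kappa=\lfloor(n-1)/2\rfloor$ for $m=3$.
\end{theorem}

\section{Linear objective}\label{sec:linear}

We return to the setting $d_0=1$ of \cite{LMR}. The constant monomial has no image under \eqref{eq:phi}, and a lifting of the Lagrange system need not be built from one of the base system as in Corollary~\ref{cor:upper}. We compare the two systems along the tropical curve cut out by all equations but one.

\begin{lemma}\label{lem:flow}
Let $d_0=1$ and $\mu\ge1$. Then $E_\mu$ is a sum of at most $2\kappa-1$ cell determinants.
\end{lemma}

\begin{proof}
Fix a generic lifting of the Lagrange system with $\kappa$ mixed cells, and choose one of them. Some pair of this cell contains $o$, since otherwise all its difference vectors would be orthogonal to $\zeta_0$. The $\ell_i$ have equal supports, so we may assume that this pair belongs to $\ell_n$.

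Let $G$ be the support of $\ell_n$, and let $G_1,\dots,G_D\subset\Z^{D+1}$ be the other supports. In terms of the base system, $G_i=A_i\cup\{o\}$ for $i\le N$ and $G_i=A_i$ for $i>N$. Consider
\[
\Gamma=\{w\in\R^{D+1}:|G_i^w|\ge2\text{ for }i=1,\dots,D\}.
\]
By genericity, $\Gamma$ is a finite trivalent graph with straight, possibly unbounded, edges. Along an edge all $G_i^w$ are fixed pairs $\{\alpha_i,\beta_i\}$. At a vertex one $G_i^w$ is a triple and the others are pairs. The set $G^w$ is a single monomial on all of $\Gamma$, except at $\kappa$ \emph{cut points}. These lie in the interiors of edges and correspond to the mixed cells. At a cut point $G^w=\{\gamma,\gamma'\}$, and $G^w$ changes there from $\{\gamma\}$ to $\{\gamma'\}$.

For $\gamma\in G\setminus\{o\}$, extend the maps \eqref{eq:phi} to $G_i$ by $\varphi_i^\gamma(o)=\varphi_i(\gamma)$ for $i\le N$. For an edge $\vec e$ oriented in the direction $\zeta$, order its pairs so that $\det(\beta_1-\alpha_1,\dots,\beta_D-\alpha_D,\zeta)>0$, and put
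\[
J^\gamma(\vec e\,)=\det\big(\varphi_i^\gamma(\beta_i)-\varphi_i^\gamma(\alpha_i)\big)_{i\le D},\qquad J^o(\vec e\,)=0 .
\]
Each $J^\gamma(\vec e\,)$ is zero or a cell determinant, and it changes sign when $\vec e$ is reversed.

For fixed $\gamma$, the three outgoing values of $J^\gamma$ at a vertex add up to zero. Indeed, project the triple $\{\alpha,\beta,\delta\}$ to the plane orthogonal to the other $D-1$ difference vectors. The three outgoing directions are the inner normals of the resulting triangle. Hence, up to one common sign, the three edges carry the ordered pairs $(\alpha,\beta)$, $(\beta,\delta)$ and $(\delta,\alpha)$. The corresponding rows of $J^\gamma$ add up to zero, and the other rows agree.

Subdivide $\Gamma$ at the cut points, and give each segment the flow $J^\gamma$, where $G^w=\{\gamma\}$ on that segment. This flow is conserved at the trivalent vertices. So the total flow to infinity equals the total flow out of the cut points. Each cut point contributes a difference $J^{\gamma'}(\vec e\,)-J^{\gamma}(\vec e\,)$, and at the chosen cell one of the two terms is $J^o=0$. The total is therefore a sum of at most $2\kappa-1$ cell determinants.

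It remains to compute the flow to infinity. Take an unbounded segment with outward direction $\zeta$. Its pairs $\{\alpha_i,\beta_i\}$ and its monomial $\gamma$ lie in the $\zeta$-minimal faces of their supports. The $D$ difference vectors are independent, so $\zeta$ is an inner facet normal of
\[
\sum_{i\le D}\conv(G_i)=Q_{(0,a)}\Big(\sum d_j,N\Big),
\]
where we have homogenized with a variable $\lambda_0$ for the objective. On this facet the exponent of one of $x_0,\dots,x_n,\lambda_0,\dots,\lambda_m$ vanishes. That exponent has minimum zero on every support, so it vanishes on all $\alpha_i$, all $\beta_i$, and $\gamma$.

Suppose the variable is not $\lambda_0$. Then either $\gamma=o$, or the same coordinate vanishes on all $\varphi_i^\gamma(\alpha_i)$ and $\varphi_i^\gamma(\beta_i)$. In the latter case the rows of $J^\gamma$ lie in a hyperplane of $\R^D$, because $n,\mu\ge1$. In both cases the flow is zero.

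Suppose the variable is $\lambda_0$. Then $\zeta$ is a positive multiple of $\zeta_0$, and $o$ is not among the $\alpha_i,\beta_i,\gamma$. For any $w$ and all large $\tau$, we have $G_i^{w+\tau\zeta_0}=A_i^w$. Hence the lifting restricts to a generic lifting of the base system, and the unbounded segments in direction $\zeta_0$ correspond bijectively to its mixed cells. Their difference vectors lie in $\zeta_0^\perp$, so the two conventions for ordering pairs agree up to one global sign. By Lemma~\ref{lem:identity}, the flows on these segments add up to $\pm E_\mu(t)$.
\end{proof}

Lemmas~\ref{lem:inertia} and~\ref{lem:trees} now apply with $c=2\kappa-1$. Together with Corollary~\ref{cor:upper}, they give the following.

\begin{theorem}\label{thm:linear}
Let $d_0=1$ and $d_1,\dots,d_m\ge2$. Then \eqref{eq:main} holds, $\kappa=1$ if $r=0$, and $\kappa\ge2$ if $r\ge1$. If $r=1$, then $(U+1)/2\le\kappa\le U$.
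\end{theorem}

We collect the consequences of Theorems~\ref{thm:nonlinear} and~\ref{thm:linear}.

\begin{corollary}\label{cor:final}
Consider a dense program \eqref{eq:opt} with constraints of degree at least two.
\begin{enumerate}
\item For a linear objective, one binomial start system suffices if and only if $m\le2$ or $m\ge n-1$. For a nonlinear objective, one suffices if and only if $m=1$ or $m\ge n-1$.
\item For fixed $m$, $\kappa=\Theta(n^{\lfloor\mu/2\rfloor})$, with constants independent of the degrees.
\item For all $n$, $m$ and degrees, $U^{1/65}\le\kappa\le U$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) restates the condition $r=0$. For (2), note that $r\le M$ and $U=\Theta(n^M)$. For (3) we may assume $r\ge1$, so $\kappa\ge2$. Then \eqref{eq:main} gives $r\log(9/8)\le\log(6\kappa)\le(1+\log_26)\log\kappa$. Therefore $\log U\le\log\kappa+r\log8\le65\log\kappa$.
\end{proof}

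\section{Conclusion}

For dense programs with nonlinear constraints, we have determined exactly when the single start system of \cite{LMR} has an analogue. Beyond that range, the lattice path systems use the least possible number of cells up to a factor $8^r$, and exactly the least number when $r=1$ and the objective is nonlinear. The lower bounds concern polyhedral homotopies for the Lagrange system in the given coordinates. They do not apply to other start systems, such as products of linear forms.

We have not determined $\kappa$ exactly when $r\ge2$, or in general when $r=1$ and the objective is linear. It is natural to ask whether $\kappa=U$ in all cases.

\end{document}
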